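# When the Ruler Moves: Exact Stability Thresholds for Tapered Negative Updates with Learned Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Remoteness-Aware Policy Optimization (DRPO) down-weights a negative action according to its standardized distance from a Gaussian policy. Its Gaussian guarantees hold the covariance fixed. We study what happens when the covariance is learned, so that each update also changes the unit of distance. In this setting tapering can create instability. For every taper, there is a dataset with one negative action, and a parameterization, on which the untapered update always converges while the tapered update almost never does. We compute the exact negative-to-positive mass ratio at which oscillation becomes possible, for every taper and action dimension. We also compute the exact dimension-uniform threshold for uniqueness of the equilibrium. For the exponential taper with rate $\lambda$ and onset $\tau$, uniqueness holds throughout the positive-dominant regime if and only if $4\lambda\tau(\tau-1)\ge0.6476\ldots$, where the policy's own samples have mean remoteness one. If $\lambda(\tau-1)\ge2$, natural-gradient training converges globally throughout that regime.

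## 1. Introduction

A negative sample that is reused indefinitely can push a policy arbitrarily far away. Huo et al. (2026) prevent this with a detached weight that decays as the sample becomes remote. For a Gaussian policy with fixed covariance, they prove that the mean stays bounded at every negative-to-positive mass ratio $\rho$.

Their general definition of remoteness is the negative log-likelihood. Their continuous-control protocols drop the Gaussian normalizer and use the squared standardized distance under the policy's current scale. The two choices are equivalent when the covariance is fixed. This leaves a question: does tapering still stabilize learning when the learner controls the scale on which remoteness is measured?

There is a reason to doubt it. In one dimension, a negative action less than one standard deviation from the mean increases the variance. The larger variance makes that action less remote, which raises its weight and increases the variance further. This feedback is absent without a taper. It is also absent under likelihood remoteness, since an action's own negative update always lowers its likelihood.

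We determine exactly when the feedback matters. The analysis rests on one identity: the direction that reduces an action's standardized distance differs from its score by a unit vector, and that vector is the same for every action.

We contribute **(1)** an exact threshold between convergence and persistent oscillation, which lies strictly below $\rho=1$ for every taper; **(2)** an exact threshold for uniqueness, which does not depend on the parameterization; and **(3)** a classification of the exponential tapers that preserve uniqueness, with a global convergence theorem for tapers that begin beyond the policy's typical samples. All results are theoretical and worst-case over datasets.

## 2. Related Work

**Weighted negative updates.** TOPR tapers negative samples by an importance ratio (Le Roux et al., 2025), and AsymRE reduces their mass through the baseline (Arnal et al., 2025). Cao et al. (2026) study which off-policy weights and baselines keep the optimal policy stationary. The closest work is Huo et al. (2026), whose mass-ratio framework we use. Their tapered Gaussian theorem gives boundedness and existence of an equilibrium at fixed covariance, and makes no claim of uniqueness or convergence. We know of no earlier convergence threshold for the learned-covariance update.

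**Mahalanobis weights in covariance learning.** Hämäläinen et al. (2018) discuss the divergence of Gaussian fitting under negative weights. Active CMA-ES rescales negative weights to preserve positive definiteness (Akimoto and Hansen, 2020), but draws fresh samples at each step. Existence and uniqueness for Mahalanobis-weighted estimating equations are classical topics when all weights are nonnegative (Maronna, 1976; Kent and Tyler, 1991). Weights that depend on the likelihood are known to integrate to an objective (Basu et al., 1998), and Proposition 5.3 applies that idea.

**Updates that are not gradients.** Linear on-policy temporal-difference learning converges by monotonicity, while other parameterizations can spiral (Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2020). We borrow the monotonicity argument, along with the identification of natural gradient with mirror descent (Raskutti and Mukherjee, 2015). Shen et al. (2026) analyze detached regression targets. Here the detached quantity is a sample weight.

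## 3. Problem Setup

### 3.1 Signed Updates with Standardized Remoteness

Fix a context and a policy $\pi=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$. The covariance is isotropic, diagonal, or full. Put $\kappa=1$ in the first case and $\kappa=d$ in the other two. Let $\Pi$ be the orthogonal projection onto the corresponding space of symmetric matrices.

The natural parameter is $\xi=(\Sigma^{-1}\mu,\Sigma^{-1})$, which ranges over an open convex set $\Xi$. The sufficient statistic is $T(a)=(a,-\frac12\Pi(aa^\top))$. Write $\psi$ for the log-partition function, $\eta=\nabla\psi=\mathbb E_\pi T$ for the mean parameter, and $H=\nabla^2\psi$ for the Fisher matrix.

As in the D4RL protocol of Huo et al., remoteness is
$$
D(a)=\tfrac1d(a-\mu)^\top\Sigma^{-1}(a-\mu),\qquad\text{so that}\quad\mathbb E_\pi D=1 .
$$

A *taper* is a nonincreasing Lipschitz function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=1$ and $\omega(\infty)=0$. We require it to be $C^2$ on each of finitely many closed intervals covering $[0,\infty)$. Interior points of these intervals are *regular*, and suprema over $D$ run over regular points. The DRPO taper is
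$$
\omega(D)=\exp(-\lambda[D-\tau]_+),\qquad\lambda>0,\ \tau\ge0 .
$$

A *dataset* consists of finitely many weighted actions. The positive actions have total mass one, mean $m_+$, covariance $S\succ0$, and mean statistic $\eta_+$. The negative actions $a_i$ have masses $q_i$ summing to $\rho$. With $D_i=D(a_i)$ and $\omega_i=\omega(D_i)$, the actor field and the net mass are
$$
F(\xi)=\eta_+-\eta-\sum_iq_i\omega_i\,(T(a_i)-\eta),\qquad A=1-\sum_iq_i\omega_i\ge1-\rho. \tag{1}
$$

### 3.2 Parameterizations

We study $\dot\xi=P(\xi)F(\xi)$, where $P$ is smooth, symmetric and positive definite. Three cases are distinguished:

- *Linear flows* have constant $P$. They arise from linear parameterizations of $\xi$.
- The *natural flow* has $P=H^{-1}$, or equivalently $\dot\eta=F$.
- The *standard flow* is the ordinary score update of a diagonal policy in the coordinates $(\mu,\log\sigma)$.

The equilibria are the zeros of $F$, whatever $P$ is. A trajectory is *bounded* if it stays in a compact subset of $\Xi$ for all $t\ge0$.

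## 4. Closed-Loop Dynamics under Learned Covariance

### 4.1 Score Direction and Remoteness Direction

Equip the tangent space at $\xi$ with $\langle v,v'\rangle=\frac2d v^\top Hv'$. A dot denotes the ordinary Euclidean pairing. Define
$$
s(a)=H^{-1}(T(a)-\eta),\qquad e=-\xi,\qquad u(a)=s(a)+e .
$$
Thus $s$ is the natural score, and $e$ inflates the covariance at fixed mean.

**Proposition 4.1 (Linearized field).** *Let $x=\Sigma^{-1/2}(a-\mu)$. In suitable orthonormal coordinates,*
$$
e=\big(0,\ I/\sqrt d\big),\qquad u(a)=\big(\sqrt{2/d}\,x,\ \Pi(xx^\top)/\sqrt d\big). \tag{2}
$$
*In particular $|e|=1$ and $\langle u,e\rangle=D$. The derivative of $D(a)$ in direction $v$ is $-\langle u(a),v\rangle$. Moreover $F(\xi+v)=F(\xi)-HMv+O(|v|^2)$, where*
$$
Mv=Av+\sum_ib_i\langle u_i,v\rangle s_i,\qquad b_i=q_i|\omega'(D_i)| . \tag{3}
$$
*At a corner of $\omega$, the slope is taken on the side toward which $v$ moves $D_i$.*

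(Proof: Appendix A.1.) The destabilizing feedback comes entirely from the discrepancy $u_i-s_i=e$. While positive mass dominates, it cannot cause escape under the linear or natural flows.

**Proposition 4.2 (Boundedness under positive dominance).** *Let $\rho<1$. The zeros of $F$ form a nonempty compact set, and $-F$ has Brouwer degree one on relatively compact neighborhoods of that set. Every trajectory of a linear flow or of the natural flow is bounded.*

(Proof: Appendix A.2.)

### 4.2 The Exact Threshold for Oscillation

Define
$$
g_\kappa(D)=\tfrac12\Big[\sqrt{(\kappa D^2+1)(\kappa D^2+2D)}-\kappa D^2-D\Big],
$$
$$
\Gamma_\kappa(\omega)=\sup_D\big\{\omega(D)+|\omega'(D)|\,g_\kappa(D)\big\}.
$$
For $D>0$ we have $0<g_\kappa(D)\le\frac14$, with equality at $D=\frac12$. Also $g_\kappa(D)\sim\sqrt{D/2}$ as $D\to0$, and $g_\kappa(D)\to\frac14$ as $\kappa\to\infty$.

**Theorem 4.3 (Convergence and oscillation regimes).** *Fix a taper, a dimension, and a covariance family.*

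***Subcritical regime ($\rho<1/\Gamma_\kappa$).*** *Every dataset has a unique equilibrium $\pi^*$. It is locally exponentially stable for every $P$, and it attracts every trajectory of every linear flow. Under the natural flow,*
$$
\mathrm{KL}(\pi_t\|\pi^*)\le\exp\{-(1-\rho\Gamma_\kappa)t\}\,\mathrm{KL}(\pi_0\|\pi^*).
$$

***Supercritical regime ($1/\Gamma_\kappa<\rho<1$).*** *There are a dataset with a single negative action and a linear flow for which all trajectories are bounded, but the trajectory from Lebesgue-almost every initial policy has no limit. If $d=1$, every nonstationary trajectory approaches a nonconstant periodic orbit.*

(Proof: Appendix A.3.) The second regime is never empty, and the failure can be caused by the taper alone.

**Corollary 4.4 (Every taper destabilizes a convergent problem).** *For every taper, dimension and covariance family, $\Gamma_\kappa>1$. For some $\rho<1$, the oscillating dataset can be chosen so that the untapered update ($\omega\equiv1$) converges on it from every initialization and for every $P$.*

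(Proof: Appendix A.4.) For DRPO, $\Gamma_\kappa\le1+\lambda/4$. Equality holds at $\tau=\frac12$, and in the limit $\kappa\to\infty$ for every $\tau$. Evaluating at $D=\tau+1/\lambda$ shows that $\Gamma_\kappa\to\infty$ as $\lambda\to\infty$. Sufficiently steep tapers can therefore oscillate at arbitrarily small negative mass.

### 4.3 The Exact Threshold for Uniqueness

The oscillation above depends on $P$. The number of equilibria does not, and it has its own threshold. Define
$$
f(\alpha,D)=\omega(D)+|\omega'(D)|\frac{(1-D+\alpha D)^2}{4\alpha},\qquad
\Gamma_\circ(\omega)=\inf_{\alpha>0}\sup_Df(\alpha,D)\ge1 .
$$

**Theorem 4.5 (Uniqueness and multiplicity regimes).** *Fix a taper.*

***Subcritical regime ($\rho<1/\Gamma_\circ$).*** *In every dimension and covariance family, every dataset has a unique equilibrium. It is locally exponentially stable under the natural flow.*

***Supercritical regime ($1/\Gamma_\circ<\rho<1$).*** *For all sufficiently large $d$, with diagonal or full covariance, some dataset has at least two equilibria. One of them is linearly unstable for every $P$.*

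(Proof: Appendix A.5.) The first part reweights the direction $e$ in the Fisher metric. The second part shows that the best such reweighting is optimal. It uses negative actions of vanishing mass that force two variances to move in opposite directions.

### 4.4 Manifestations under the Standard Parameterization

**Proposition 4.6 (Oscillation and variance escape).** *Consider the standard flow with any taper, in any dimension.*

*(a) If $\rho<1$, every trajectory is bounded.*

*(b) Suppose $\rho<1$ and $\rho\,[\omega(D)+|\omega'(D)|D(1-D)]>1$ at some regular $D$. Then, on some dataset with a single negative action, almost every trajectory has no limit.*

*(c) Suppose $\rho>1$. For every dataset and initial mean, if all initial variances are sufficiently large, then every variance grows exponentially and every taper weight tends to one.*

(Proof: Appendix A.6.) For DRPO with $0<\tau<1$, part (b) applies once $\rho>1/(1+\lambda\tau(1-\tau))$. At $\tau=\frac12$ this is exactly the threshold of Theorem 4.3, so no unusual parameterization is needed. Part (c) shows that boundedness at every mass ratio does not extend to learned covariance: the policy can widen until no negative action is remote.

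## 5. Placing the Taper

### 5.1 Onset beyond the Typical Sample

**Corollary 5.1 (Classification of exponential tapers).** *DRPO has a unique equilibrium on every dataset with $\rho<1$, in every dimension and covariance family, if and only if*
$$
4\lambda\tau(\tau-1)\ \ge\ \max_{z>0}\frac{z^2}{\exp(z)-1}=0.6476\ldots
$$

(Proof: Appendix A.7.) In particular, the untapered region must extend beyond the mean remoteness of the policy's own samples. The setting $\tau=0$, listed in the D4RL configuration of Huo et al., fails this condition at every rate.

A stronger condition gives global convergence, even at mass ratios where $-F$ is not monotone.

**Theorem 5.2 (Global convergence under positive dominance).** *Suppose $\lambda(\tau-1)\ge2$ and $\rho<1$. For every dataset, dimension and covariance family, the natural flow of DRPO converges to its unique equilibrium from every initialization.*

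(Proof: Appendix A.8.)

### 5.2 Restoring the Normalizer

For comparison, all the failures above disappear when the log-determinant is kept.

**Proposition 5.3 (Likelihood remoteness).** *Replace $D(a)$ in the DRPO weight by $\widetilde D(a)=-\frac2d\log\pi(a)$. For every $\rho$ and $P$, all trajectories are bounded and approach the set of equilibria. If $\rho<1$, that set is a single point.*

(Proof: Appendix A.9.)

## 6. Conclusion

Once the covariance is learned, standardized distance and likelihood define different algorithms. Every taper of standardized distance makes some convergent problem oscillate, and two explicit functionals of the taper give the onset of oscillation and of multiplicity. Convergence under positive dominance is recovered by keeping the normalizer, or by using natural gradient with a sufficiently late onset.

The analysis covers one context, frozen data and continuous time. It does not show that any reported benchmark run oscillates. We have not decided the endpoint mass ratios. We also leave open whether the natural flow converges globally on the whole range $\rho<1/\Gamma_\circ$.

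## Appendix A. Proofs

**Proof map.** Sections A.1–A.2 give the common geometry and compactness. Sections A.3–A.6 prove the thresholds and their manifestations. Sections A.7–A.9 prove the results of Section 5.

Two elementary facts are used repeatedly. First, in a Euclidean space of dimension at least two,
$$
\min_{|v|=1}\langle y,v\rangle\langle y',v\rangle=\tfrac12\big(\langle y,y'\rangle-|y||y'|\big). \tag{4}
$$
Second, given any policy $\pi^*$ and negative data with $\rho<1$, we can *plant* an equilibrium at $\pi^*$. Choose finitely many positive actions with the same mean and covariance as the probability measure $A\pi^*+\sum_iq_i\omega_i\delta_{a_i}$, with weights evaluated at $\pi^*$. Then $S\succ0$ because $A>0$, and $F(\xi^*)=0$ by (1).

### A.1 Proof of Proposition 4.1

A tangent vector $v$ determines a vector $c$, and a matrix $B$ in the range of $\Pi$, through
$$
(T(a)-\eta)\cdot v=c\cdot x+\tfrac12\operatorname{tr}\big(B(xx^\top-I)\big).
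$$
The variance of this expression under $\pi$ is $v^\top Hv=|c|^2+\frac12\|B\|_F^2$. Hence $(\sqrt{2/d}\,c,\ B/\sqrt d)$ are orthonormal coordinates. Since $\langle s,v\rangle=\frac2d(T-\eta)\cdot v$, the score has coordinates $(\sqrt{2/d}\,x,\ (\Pi(xx^\top)-I)/\sqrt d)$.

Centering the log-density gives
$$
(T(a)-\eta)\cdot\xi=\tfrac d2\,(1-D(a)). \tag{5}
$$
So $e$ has $c=0$ and $B=I$, which proves (2). Differentiating (5) in direction $v$ shows that $D$ has derivative $-\langle s,v\rangle-\langle e,v\rangle$. Expanding (1) now gives (3). ∎

### A.2 Proof of Proposition 4.2

Let $D_+=\frac1d\operatorname{tr}(\Sigma^{-1}S)+D(m_+)$ be the mean remoteness of the positive actions. Since $S\succ0$, we have $\operatorname{tr}\Sigma^{-1}\le CD_+$, and the triangle inequality gives $D_i\le CD_+$. A bound on $D_+$ also bounds $\Sigma^{-1/2}(\mu-m_+)$, and hence $\xi$.

By (5),
$$
\tfrac2dF\cdot\xi=1-D_++\sum_iq_i\omega_i(D_i-1).
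$$
For every $\varepsilon>0$ we have $D\omega(D)\le\varepsilon D+C_\varepsilon$. There is therefore an $R$ such that
$$
F\cdot\xi\le-1\quad\text{whenever }\|\xi\|\ge R. \tag{6}
$$
Also, by (1),
$$
F=-A\eta+O(1),\qquad A\ge1-\rho. \tag{7}
$$
Bounds on both $\xi$ and $\eta$ bound $\Sigma^{-1}$, $\Sigma$ and $\mu$, so they confine $\xi$ to a compact subset of $\Xi$.

**Degree.** Estimates (6) and (7) are uniform as all negative masses are scaled down to zero. The zeros of this homotopy therefore stay in one compact set. At zero mass, $-F=\nabla\psi-\eta_+$ has one zero, with positive definite Jacobian. The degree is one, and in particular a zero exists.

**Linear flows.** The derivative of $\frac12\xi^\top P^{-1}\xi$ is $F\cdot\xi$, so $\|\xi\|$ stays bounded by (6). By (7), $\dot\psi=\eta^\top PF$ is negative when $\|\eta\|$ is large. At all other times the state lies in a fixed compact set. Hence
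$$
\psi=\tfrac12\mu^\top\Sigma^{-1}\mu+\tfrac12\log\det\Sigma+\text{const}
$$
stays bounded above. Together with the bound on $\xi$, this bounds $\Sigma$ and $\mu$.

**Natural flow.** Here $\dot\eta=F$, so $\|\eta\|$ stays bounded by (7). The entropy has derivative $-F\cdot\xi$, which is positive when $\|\xi\|\ge R$. At all other times the state lies in a fixed compact set. Thus $\det\Sigma$ stays bounded away from zero, which bounds $\Sigma^{-1}$. ∎

### A.3 Proof of Theorem 4.3

Put $\nu=\|\Pi(xx^\top)\|_F^2/d$. Then $\nu\le\kappa D^2$, with equality when $x$ lies on a coordinate axis. From (2),
$$
|s|^2=\nu+1,\qquad|u|^2=\nu+2D,\qquad\langle s,u\rangle=\nu+D. \tag{8}
$$
The function $\sqrt{(\nu+1)(\nu+2D)}-\nu-D$ has nonnegative derivative in $\nu$, by the arithmetic–geometric mean inequality. So (4) gives
$$
\langle s,v\rangle\langle u,v\rangle\ge-g_\kappa(D)|v|^2. \tag{9}
$$
When $x$ lies on an axis, equality holds for some $v\ne0$.

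**Subcritical regime.** Since $\Gamma_\kappa\ge1$, we have $\rho<1$, so an equilibrium $\xi^*$ exists. Let $c=1-\rho\Gamma_\kappa>0$. By (3) and (9), $\langle v,Mv\rangle\ge c|v|^2$ everywhere, including at corners of $\omega$. Integrating along the segment from $\xi^*$ to $\xi$ yields
$$
F(\xi)\cdot(\xi-\xi^*)\le-c\,(\eta-\eta^*)\cdot(\xi-\xi^*)=-c\,[\mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\pi)]. \tag{10}
$$
This proves uniqueness.

Under the natural flow, the left side of (10) is the time derivative of $\mathrm{KL}(\pi\|\pi^*)$, which gives the stated rate. Under a linear flow, it is the derivative of $\frac12(\xi-\xi^*)^\top P^{-1}(\xi-\xi^*)$. Proposition 4.2 and LaSalle's principle then give convergence. For general $P$, use the same quadratic with $P(\xi^*)$. Its derivative differs from the left side of (10) by $O(\|\xi-\xi^*\|^3)$, which proves local exponential stability.

**Supercritical regime.** Choose a regular $D$ with $\rho(\omega+|\omega'|g_\kappa)>1$. Put all negative mass at $a=(\sqrt{dD},0,\dots,0)$, and plant an equilibrium at $\mathcal N(0,I)$.

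We first show that any dataset with one negative action and $\rho<1$ has only one equilibrium. An equilibrium satisfies
$$
\eta=\eta(w):=\frac{\eta_+-wT(a)}{1-w},\qquad w=\rho\,\omega(D(a)).
$$
The attainable mean parameters form a convex set, so the admissible $w\in[0,1)$ form an interval. On it, $d\xi/dw=-s/(1-w)$. Proposition 4.1 and (8) give $dD(a)/dw=\langle u,s\rangle/(1-w)\ge0$. Hence $w-\rho\omega(D(a))$ is strictly increasing and has at most one zero.

Let $J=-HM$ be the Jacobian of $F$ at the planted point. By the equality case of (9), some $v$ has $v^\top Jv>0$. Take $P=vv^\top+\varepsilon I$. For small $\varepsilon>0$ we have $\operatorname{tr}(PJ)>0$, so $PJ$ has an eigenvalue with positive real part.

The field is $C^2$ near the equilibrium. By the center-stable manifold theorem (Shub, 1987), orbits that remain sufficiently near it lie in a submanifold of positive codimension. The integer-time maps of the flow are locally bi-Lipschitz, so the initial points of orbits converging to the equilibrium form a null set. Every trajectory is bounded, and the limit of a bounded trajectory must be an equilibrium. Almost every trajectory therefore has no limit.

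If $d=1$, the state space is planar and $\det M=A(A+b\langle s,u\rangle)>0$. The matrix $PJ$ has positive trace and determinant, so the equilibrium is a source. It lies in the limit set of no other trajectory. By the Poincaré–Bendixson theorem, each of those limit sets is a periodic orbit. ∎

### A.4 Proof of Corollary 4.4

Suppose $|\omega'|g_\kappa\le(1-\omega)(1+dD)$ at every regular $D$. The function $(1+dD)/g_\kappa(D)$ is locally integrable on $[0,\infty)$, because $g_\kappa\sim\sqrt{D/2}$ at zero. Since $1-\omega(0)=0$, Grönwall's inequality forces $\omega\equiv1$. This contradicts $\omega(\infty)=0$.

The inequality therefore fails at some regular $D$, and we can choose $\rho$ with
$$
1+(1-\omega)\,dD<1/\rho<\omega+|\omega'|g_\kappa . \tag{11}
$$
In particular $\Gamma_\kappa>1$ and $\rho<1$. Use this $D$ and $\rho$ in the construction of A.3.

Let $c=\rho(1-\omega(D))/(1-\rho)$. On that dataset the untapered field is
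$$
(1-\rho)\,[(1+c)\eta^*-cT(a)-\eta].
$$
The signed measure $(1+c)\mathcal N(0,I)-c\delta_a$ has covariance $(1+c)(I-caa^\top)$. The left inequality in (11) says that $c\|a\|^2<1$, so this covariance is positive definite. Hence $(1+c)\eta^*-cT(a)$ is the mean parameter of a policy $\pi^\circ$ in the family.

The untapered field is thus $-(1-\rho)\nabla_\xi\mathrm{KL}(\pi^\circ\|\pi)$. This divergence has compact sublevel sets and one critical point, so every flow converges to $\pi^\circ$. ∎

### A.5 Proof of Theorem 4.5

**Subcritical regime.** Choose $\alpha$ such that $c=1-\rho\sup_Df(\alpha,D)>0$. At any equilibrium $\xi^*$, define
$$
Gv=\alpha v+(1-\alpha)\langle e,v\rangle e .
$$
This operator is self-adjoint and positive definite. Write $z=\langle e,v\rangle$ and $y_i=\langle u_i,v\rangle$. Then $\langle Gv,v\rangle\ge z^2$, and
$$
\langle Gv,s_i\rangle\,y_i=\alpha y_i^2-(1-D_i+\alpha D_i)\,zy_i\ge-\frac{(1-D_i+\alpha D_i)^2}{4\alpha}z^2 .
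$$
By (3), $\langle Gv,Mv\rangle\ge c\langle Gv,v\rangle$. The natural flow near $\xi^*$ is $\dot v=-Mv+O(|v|^2)$, so $\xi^*$ is locally exponentially stable.

For small $v\ne0$, both $v$ and $-H(\xi^*)^{-1}F(\xi^*+v)$ have positive inner product with $Gv$. The straight homotopy between them has no zero. Every zero of $-F$ is therefore isolated and has local degree one. By Proposition 4.2 there is exactly one.

**Supercritical regime.** We construct an equilibrium with $\det M<0$.

*Step 1: remoteness values and masses.* Fix a regular $D_0\ne1$ with $\omega'(D_0)\ne0$. Then $f(\alpha,D_0)\to\infty$ as $\alpha\to0$ or $\alpha\to\infty$. The closed sets $\{\alpha:f(\alpha,D)\le1/\rho\}$ have empty intersection, and the one for $D_0$ is compact. There are therefore finitely many regular values $D_1,\dots,D_n$, one of them equal to $D_0$, with
$$
c_1:=\min_\alpha\max_if(\alpha,D_i)>1/\rho .
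$$
If finitely many convex functions on a convex set have maximum at least $c_1$ everywhere, then so does some convex combination of them (Fan et al., 1957). Each $f(\cdot,D_i)$ is convex. We obtain masses $q_i\ge0$ summing to $\rho$ with $\inf_\alpha\sum_iq_if(\alpha,D_i)>1$.

Let $A$ and $b_i$ correspond to these values. Write $\mathbf D=(D_i)$ and $(y,y')_b=\sum_ib_iy_iy_i'$. Minimizing over $\alpha$ gives
$$
0<A<\tfrac12\big[(\mathbf D,\mathbf 1-\mathbf D)_b+\|\mathbf D\|_b\|\mathbf 1-\mathbf D\|_b\big].
$$
By splitting a mass if necessary, assume that at least two $b_i$ are positive. Choose $\theta$ with $\|\theta\|_b=1$ to minimize $(\mathbf D,\theta)_b(\mathbf 1-\mathbf D,\theta)_b$. Let $U=\mathbf D-(\mathbf D,\theta)_b\theta$. By (4), $(\mathbf 1-\mathbf D,U)_b>A$. Since $(\mathbf D,U)_b=\|U\|_b^2$, this reads
$$
(\mathbf 1,U)_b>A+\|U\|_b^2. \tag{12}
$$

*Step 2: actions.* Let $d$ be large and $\varepsilon=d^{-1/4}$. Write $\theta_i^\pm$ for the positive and negative parts of $\theta_i$. For $i\ge1$, actions of type $i$ have total mass $(1-\varepsilon)q_i$ and squared coordinates
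$$
x_1^2=d\varepsilon\theta_i^+,\qquad x_2^2=d\varepsilon\theta_i^-,\qquad x_j^2=\frac{d\,(D_i-\varepsilon|\theta_i|)}{d-2}\quad(j\ge3).
$$
Actions of type $0$ have total mass $\varepsilon\rho$, with $x_1^2=x_2^2=dD_0/2$ and all other coordinates zero. Spread the mass of each type uniformly over all sign patterns.

Plant an equilibrium at $\mathcal N(0,I)$, where type $i$ has remoteness $D_i$. Denote the net mass there by $A_d$, so that $A_d\to A$.

*Step 3: the determinant.* Let $\ell$ index individual actions. Set
$$
K=A_dI+\sum_\ell b_\ell u_\ell\langle u_\ell,\cdot\rangle\succ0,\qquad m=\sum_\ell b_\ell u_\ell .
$$
Then $M=K-e\langle m,\cdot\rangle$, so
$$
\det M=\det K\,\big(1-\langle m,\bar v\rangle/A_d\big),\qquad\bar v=A_dK^{-1}e. \tag{13}
$$
The vector $\bar v$ is the unique minimizer of
$$
Q_d(v)=A_d|v-e|^2+\sum_\ell b_\ell\langle u_\ell,v\rangle^2 .
$$
This function is invariant under sign changes of action coordinates and under permutations of coordinates $3,\dots,d$. In the coordinates (2), the minimizer therefore has the form $(0,\operatorname{diag}(v_1,v_2,z,\dots,z)/\sqrt d)$.

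Substitute $v_1=y/\varepsilon$ and $v_2=-y/\varepsilon+w/\sqrt\varepsilon$. For types $i\ge1$ and type $0$ respectively,
$$
\langle u,v\rangle=(D_i-\varepsilon|\theta_i|)z+\theta_iy+\sqrt\varepsilon\,\theta_i^-w,
\qquad
\langle u,v\rangle=\frac{D_0w}{2\sqrt\varepsilon}.
$$
Since $d\varepsilon^2\to\infty$, the coefficients of $Q_d$, as a polynomial in $(z,y,w)$, converge to those of
$$
A(z-1)^2+\|z\mathbf D+y\theta\|_b^2+\tfrac14\rho|\omega'(D_0)|D_0^2w^2 .
$$
This limit has positive definite Hessian, so the minimizers converge too. The limiting minimizer has
$$
w=0,\qquad z\mathbf D+y\theta=zU,\qquad z=\frac{A}{A+\|U\|_b^2}.
$$
Type $0$ contributes $O(\sqrt\varepsilon)$ to $\langle m,\bar v\rangle$. By (12),
$$
\frac{\langle m,\bar v\rangle}{A_d}\longrightarrow\frac{(\mathbf 1,U)_b}{A+\|U\|_b^2}>1 .
$$
By (13), $\det M<0$ for all large $d$.

For every $P$, the matrix $PHM$ then has negative determinant, and hence a negative real eigenvalue. The linearization $-PHM$ is unstable. The planted zero of $-F$ has local degree $-1$, so Proposition 4.2 forces a second zero. ∎

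### A.6 Proof of Proposition 4.6

With $x_{ij}=(a_{ij}-\mu_j)/\sigma_j$, the standard flow is
$$
\dot\mu_j=\frac{m_{+,j}-\sum_iq_i\omega_ia_{ij}-A\mu_j}{\sigma_j^2},\qquad
\frac{\dot\sigma_j}{\sigma_j}=\frac{S_{jj}+(m_{+,j}-\mu_j)^2}{\sigma_j^2}-\sum_iq_i\omega_ix_{ij}^2-A .
$$

**(a)** Since $A\ge1-\rho$, the first equation keeps $\mu$ bounded. The second right side is then negative for large $\sigma_j$. For every $\varepsilon>0$,
$$
\omega_ix_{ij}^2\le\omega(x_{ij}^2/d)\,x_{ij}^2\le\varepsilon/\sigma_j^2+C_\varepsilon .
$$
Since $S_{jj}>0$, that right side is positive for small $\sigma_j$.

**(b)** Put all negative mass at $a=\sigma\sqrt D\,(1,\dots,1)$, and plant an equilibrium at $\mathcal N(0,\sigma^2I)$. The Fisher matrix in $(\mu,\log\sigma)$ is $\operatorname{diag}(\sigma^{-2}I,2I)$. In the coordinates (2), the linearization is therefore $-\operatorname{diag}(\sigma^{-2}I,2I)M$, with $M$ independent of $\sigma$.

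The matrix components of $u$ and $s$ are $De$ and $(D-1)e$. As $\sigma\to\infty$, the linearization tends to a block triangular matrix with the eigenvalue
$$
-2\,[A-\rho|\omega'(D)|D(1-D)]>0 .
$$
The equilibrium is thus linearly unstable for large $\sigma$. Part (a), together with the uniqueness and null-set arguments of A.3, completes the proof.

**(c)** Let $\delta=(\rho-1)/2$, and consider the region $\|\mu-\mu(0)\|\le1$, $\min_j\sigma_j\ge L$. For large $L$, throughout this region,
$$
\delta\le\dot\sigma_j/\sigma_j\le\rho,\qquad\|\dot\mu\|\le C(\min_j\sigma_j)^{-2},
$$
with $C$ independent of $L$. While in the region, the mean travels a total distance of at most $C/(2\delta L^2)$. This is less than one for large $L$, so the trajectory never leaves. Hence $\sigma_j(t)\ge L\exp(\delta t)$ and $D_i\to0$. ∎

### A.7 Proof of Corollary 5.1

By Theorem 4.5, the stated uniqueness is equivalent to $\Gamma_\circ=1$. The function $\sup_Df(\alpha,D)$ is lower semicontinuous and tends to infinity at both ends of $(0,\infty)$, so its infimum is attained. We therefore need an $\alpha>0$ with $f(\alpha,\cdot)\le1$.

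Letting $D\downarrow\tau$ forces $1-\tau+\alpha\tau=0$. Hence $\tau>1$ and $\alpha=1-1/\tau$. For this choice, $f=1$ below $\tau$. For $z=\lambda(D-\tau)>0$,
$$
f=\exp(-z)\Big(1+\frac{z^2}{4\lambda\tau(\tau-1)}\Big).
$$
This is at most one for all $z>0$ exactly under the stated condition. ∎

### A.8 Proof of Theorem 5.2

Write $Y=D-\tau$, so that $\omega=\exp(-\lambda[Y]_+)$. Since $\max(z,z^2)\le\exp(z)-1$ for $z\ge0$,
$$
\omega Y\le\frac{1-\omega}\lambda,\qquad\lambda\omega Y^2\le\frac{1-\omega}\lambda\qquad(Y\ge0). \tag{14}
$$

**Lemma A.1 (Two-point taper inequality).** *For real $Y,Y^*$ with weights $\omega,\omega^*$, and any $\gamma>0$,*
$$
(\omega^*-\omega)(Y^*-\gamma Y)\le\tfrac2\lambda(1-\omega^*)(1-\gamma)^2 .
$$

*Proof.* The left side can be positive only if $0<Y<Y^*<\gamma Y$ or $0<\gamma Y<Y^*<Y$.

In the first case, $0<\omega-\omega^*\le\lambda\omega(Y^*-Y)$ and $(Y^*-Y)(\gamma Y-Y^*)\le(\gamma-1)^2Y^2/4$. Apply (14) and $1-\omega\le1-\omega^*$.

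In the second case with $\gamma\ge\frac12$, we have $\omega^*-\omega\le\lambda\omega^*(Y-Y^*)$ and $(Y-Y^*)(Y^*-\gamma Y)\le(1-\gamma)^2(Y^*)^2/(4\gamma)$. Apply (14).

In the second case with $\gamma<\frac12$, the left side is at most $\omega^*Y^*(1-\gamma)\le2\omega^*Y^*(1-\gamma)^2$. Apply (14). ∎

**Two scalar observables.** By Proposition 4.2, an equilibrium exists and every trajectory is bounded. Stars denote values at that equilibrium. Put $\delta_i=q_i(\omega_i-\omega_i^*)$. Then
$$
A=A^*-\sum_i\delta_i,\qquad\sum_iq_i(1-\omega_i^*)=A^*-(1-\rho), \tag{15}
$$
and the natural flow is
$$
\dot\eta=A^*(\eta^*-\eta)-\sum_i\delta_i(T(a_i)-\eta).
$$
Define
$$
r=\mathbb E_\pi D^*(a),\qquad\tilde r=\mathbb E_{\pi^*}D(a),\qquad h=\tfrac1d\log\frac{\det\Sigma}{\det\Sigma^*}.
$$
The arithmetic–geometric mean inequality for the eigenvalues of $(\Sigma^*)^{-1}\Sigma$ gives $r\ge\exp(h)$ and $\tilde r\ge\exp(-h)$. Thus $r\tilde r\ge1$, and $r=\tilde r=1$ only when $\pi=\pi^*$.

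The function $D^*(a)$ is affine in $T(a)$. Also $h$ is $2/d$ times the entropy plus a constant, so $\dot h=-\frac2d\xi\cdot\dot\eta$. Using (5),
$$
\dot r=A^*(1-r)-\sum_i\delta_i(D_i^*-r),\qquad
\dot h=A^*(\tilde r-1)-\sum_i\delta_i(D_i-1). \tag{16}
$$

**Entry into $\{r<\tau\}$.** Rewrite the first equation as
$$
\dot r=-A^*(\tau-1)-A(r-\tau)+\sum_iq_i(\omega_i^*-\omega_i)Y_i^* .
$$
Terms with $Y_i^*\le0$ have $\omega_i^*=1$ and are nonpositive. By (14) and (15), the others sum to at most $A^*/\lambda$. Whenever $r\ge\tau$, we therefore have $\dot r\le-A^*(\tau-1)/2$. The trajectory enters $\{r<\tau\}$ in finite time and stays there.

**A Lyapunov function.** On this set, define
$$
V=-h-(\tau-1)\log(\tau-r),\qquad\gamma=\frac{\tau-r}{\tau-1}>0,\qquad E=r-1+\gamma(\tilde r-1).
$$
Since $\tilde r\ge1/r$ and $r<\tau$,
$$
E=\gamma\Big(\tilde r-\frac1r\Big)+\frac{\tau(r-1)^2}{(\tau-1)r}\ge(\tau-1)(1-\gamma)^2. \tag{17}
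$$
Moreover $E=0$ only at $\pi^*$.

We have $D_i^*-r-\gamma(D_i-1)=Y_i^*-\gamma Y_i$, so (16) gives
$$
\gamma\dot V=\dot r-\gamma\dot h=-A^*E+\sum_iq_i(\omega_i^*-\omega_i)(Y_i^*-\gamma Y_i).
$$
By Lemma A.1, the hypothesis $2/\lambda\le\tau-1$, and (17), the sum is at most $E\sum_iq_i(1-\omega_i^*)$. Now (15) yields
$$
\gamma\dot V\le-(1-\rho)E .
$$
Since $V$ is nonincreasing and $h$ is bounded, $\tau-r$ stays bounded away from zero. LaSalle's principle gives $\pi_t\to\pi^*$. As this holds for every trajectory, the equilibrium is unique. ∎

### A.9 Proof of Proposition 5.3

Let $\Omega(z)=\int_\tau^z\exp(-\lambda[y-\tau]_+)\,dy$, so that $\Omega\le1/\lambda$. Let $\widetilde D_+$ be the mean of $\widetilde D$ over the positive actions. Then
$$
F=-\tfrac d2\nabla L,\qquad L=\widetilde D_+-\sum_iq_i\Omega(\widetilde D(a_i))\ge\widetilde D_+-\rho/\lambda .
$$
Because $S\succ0$, the function $\widetilde D_+$ has compact sublevel sets, and hence so does $L$. Every flow decreases $L$ strictly away from equilibria, so LaSalle's principle gives the first claim.

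The derivative of $\widetilde D(a)$ in direction $v$ is $-\langle s(a),v\rangle$. Thus (3) holds with $s_i$ in place of $u_i$, and $\langle v,Mv\rangle\ge(1-\rho)|v|^2$. For $\rho<1$, the function $L$ is strictly convex and has a single critical point. ∎
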